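\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}

\title{How well conditioned can a standard-form relaxation be?\\ Sharp bounds for total variation with an injective forward operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SR3 relaxation replaces $\min_x\frac12\|Ax-b\|_2^2+\lambda\|Lx\|_1$ by a standard-form problem $\min_y\frac12\|Fy-Gb\|_2^2+\lambda\|y\|_1$. The analysis of Luiken and van Leeuwen shows that its error decreases like $1/\kappa$ in the relaxation parameter, while $F$ has singular values $\sqrt\kappa$ if the rows of $L$ are dependent. We prove that no other pair $(F,G)$, of any size, escapes this trade-off when $A$ has full column rank. The error we measure is that of the optimal value, divided by $\lambda^2$, uniformly over all data. For two-dimensional anisotropic total variation, the smallest error attainable with $\cond(F)\le\Gamma$ lies between $\varrho^2/(482\Gamma^2)$ and $\pi\varrho^2/(2(\Gamma^2-1))$, where $\varrho=\max_x\|Lx\|_1/\|Ax\|_2$. The upper bound is attained by SR3 after some rows of $L$ are repeated. For denoising, a lower bound of the same order holds when only bounded data are considered. Finally, we allow $F$ to have a nullspace and show that the trade-off between the error and $\|F\|_2$ is still optimal up to a logarithmic factor, provided that $F$ has polynomially many columns and $\|F\|_2\ge\|A\|_2$.
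\end{abstract}

\section{Introduction}
Many inverse problems in imaging and the geosciences are stabilized by asking that some linear transform of the unknown be sparse. This leads to
\begin{equation}\label{eq:general}
v(b,\lambda)=\min_x\ \tfrac12\|Ax-b\|^2+\lambda\|Lx\|_1,
\end{equation}
with forward operator $A\in\R^{m\times n}$ and regularization operator $L\in\R^{p\times n}$. Norms without a subscript are Euclidean or spectral. \emph{Throughout, $A$ has full column rank}, although it may be arbitrarily ill-conditioned. We also assume that the rows of $L$ are nonzero and pairwise non-parallel, which can be arranged by merging rows. The main example is anisotropic Total Variation (TV) \cite{ROF} on a $d\times d$ image, $d\ge2$. Here $n=d^2$, $p=2d(d-1)$, and $L$ takes the difference across each horizontal and vertical edge of the pixel grid. We call this operator \emph{grid TV}.

If $L=I$, the problem is in standard form and can be solved by accelerated soft thresholding \cite{FISTA}. The usual convergence bounds for such methods depend on the norm and the condition number of the matrix in the quadratic term. If the rows of $L$ are independent, Eld\'en's transformation \cite{Elden} brings \eqref{eq:general} into standard form exactly; see also \cite{TT}.

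If the rows are dependent, as they are for grid TV, two exact reformulations are known. One adds linear constraints to the standard form \cite{GKZ}. The other introduces a variable for each pair of opposite vertices of the unit ball of the regularizer \cite{EMR,OvdG}. It has a rank-deficient matrix and in general exponentially many variables.

Sparse Relaxed Regularized Regression (SR3) \cite{Zheng} gives up exactness and solves
\begin{equation}\label{eq:sr3}
\min_{x,y}\ \tfrac12\|Ax-b\|^2+\tfrac\kappa2\|Lx-y\|^2+\lambda\|y\|_1 .
\end{equation}
Eliminating $y$ gives the Huber smoothing of \eqref{eq:general}, as in \cite{Nesterov}. Eliminating $x$ gives a standard-form problem with a matrix $F_\kappa$ that has $p$ columns. Luiken and van Leeuwen \cite{LvL} computed the SVD of $F_\kappa$ for general $L$ and related it to Eld\'en's transformation. They also showed, for problems in standard form, that relaxation changes the squared Pareto curve by a term of order $\kappa^{-1}$. In the overdetermined case they found $p-\operatorname{rank}L$ additional singular values equal to $\sqrt\kappa$. Better accuracy is therefore paid for with worse conditioning.

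One may hope to do better with a matrix in place of $\kappa$, with more auxiliary variables, or with correction terms that cancel the leading error. Every nonnegative quadratic form in $(x,y,b)$ becomes $\frac12\|Fy-Gb\|^2$ after minimization over $x$, so the following definition covers all of these.

\begin{definition}
A \emph{standard form of size $N$} is a pair of matrices $(F,G)$, independent of $b$ and $\lambda$, where $F$ has $N$ columns. Its value is
\[
\tilde v(b,\lambda)=\min_{y\in\R^N}\ \tfrac12\|Fy-Gb\|^2+\lambda\|y\|_1 .
\]
With $\varrho=\max_{x\ne0}\|Lx\|_1/\|Ax\|$, its \emph{error} and its \emph{error on bounded data} are
\[
\epsilon=\sup_{\lambda>0,\ b}\frac{|\tilde v(b,\lambda)-v(b,\lambda)|}{\lambda^2},\qquad
\epsilon_0=\sup_{\lambda>0,\ \|b\|\le3\varrho\lambda}\frac{|\tilde v(b,\lambda)-v(b,\lambda)|}{\lambda^2}.
\]
We put $\cond(F)=\sigma_{\max}(F)/\sigma_{\min}(F)$, which is infinite if $F$ has a nullspace. The infimum of $\epsilon$ over all standard forms of all sizes with $\cond(F)\le\Gamma$ is denoted by $\epsilon_*(\Gamma)$.
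\end{definition}

These errors are distances between Pareto curves. If $\phi(\tau)=\min\{\|Ax-b\|:\|Lx\|_1\le\tau\}$, then $v(b,\lambda)=\min_\tau\frac12\phi(\tau)^2+\lambda\tau$, and the same holds for $\tilde v$. Hence the supporting lines of slope $-\lambda$ to the two curves $\frac12\phi^2$ are at most $\epsilon\lambda^2$ apart.

The works cited above analyze particular reformulations. Lower bounds on the number of matrix-vector products, such as \cite{DEM}, take the condition number as given. We are not aware of an earlier lower bound on the conditioning that applies to all approximate standard forms.

\subsection{Motivating example}
Consider TV denoising ($A=I$) of a signal with four samples. If the samples lie on a line, $L$ has three independent rows and there is an exact standard form with a finite condition number. If they form a $2\times2$ image, $L$ has a fourth row that depends on the others. SR3 then has $\epsilon=2/\kappa$ and $\cond(F_\kappa)^2=1+4\kappa$ (Lemma~\ref{lem:sr3}). The exact form of \cite{OvdG} has six variables but rank three. We will see that already for this image the product $\epsilon\cond(F)^2$ is bounded away from zero for all $F$ without a nullspace.

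\subsection{Contributions}
All results are for $A$ with full column rank.
\begin{description}
\item[The optimal trade-off.] For grid TV and every $\Gamma>1$ we show that
\[
\frac{\varrho^2}{482\,\Gamma^2}\le\epsilon_*(\Gamma)\le\frac{\pi\varrho^2}{2(\Gamma^2-1)} .
\]
For any $L$ with dependent rows, $\epsilon_*(\Gamma)$ is of exact order $\Gamma^{-2}$, with constants that depend on $(A,L)$.
\item[Optimality of SR3.] The upper bound is attained by SR3 with at most $2p$ variables after suitable rows of $L$ are repeated. For grid TV with denoising, or with a symmetric blur and reflexive boundary conditions, unmodified SR3 is optimal up to an absolute factor when $\Gamma\ge2$.
\item[Bounded data.] For grid TV and $F$ without a nullspace, $\epsilon_0\cond(F)^2\ge cn/\|A\|^2$ for every size $N$. This is sharp for denoising.
\item[Rank-deficient forms.] For grid TV and any $F$ with $\log(4N)\le cd$, we have $\epsilon_0(\|A\|^2+\|F\|^2)\ge cn/\log^{5/2}(4N)$. SR3 with $\kappa\ge\|A\|^2$ attains this up to the logarithm.
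\end{description}
Here and below, $c$ and $C$ are positive absolute constants, which we have not optimized.

\subsection{Outline}
Section~\ref{sec:analysis} proves the lower bound for general $L$, and section~\ref{sec:attain} shows how SR3 attains it. Section~\ref{sec:bounded} treats bounded data and section~\ref{sec:rank} treats matrices with a nullspace. Section~\ref{sec:conclusion} lists what remains open.

\section{Analysis of standard forms}\label{sec:analysis}
In this section we show that an accurate standard form has a dual solution that depends almost linearly on the data. We then construct data for which the dual constraints rule out such a dependence.

\subsection{The dual problems}
For lower bounds we may restrict $b$ to the range of $A$. After choosing an orthonormal basis of this range, we may assume that $A$ is square and invertible. Define
\[
B=LA^\dagger,\qquad \Z=\{B^\top z:\|z\|_\infty\le1\},\qquad P=\{u:\|F^\top u\|_\infty\le1\}.
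\]
Both sets are convex and symmetric, and $\varrho=\max_{w\in\Z}\|w\|$. We write $v(b)$ and $\tilde v(b)$ for the values at $\lambda=1$. Convex duality gives
\begin{equation}\label{eq:dual}
v(b)=\max_{w\in\Z}\ w^\top b-\tfrac12\|w\|^2,\qquad
\tilde v(b)=\max_{u\in P}\ u^\top Gb-\tfrac12\|u\|^2 .
\end{equation}
In particular, $v(b)\le\frac12\|b\|^2$, with equality on $\Z$.

\begin{lemma}\label{lem:structure}
Suppose that $\epsilon<\infty$. Then $G^\top P=\Z$, and $E(w)=\min\{\|u\|^2:u\in P,\ G^\top u=w\}$ satisfies
\begin{equation}\label{eq:E}
\big|E(w)-\|w\|^2\big|\le2\epsilon\qquad(w\in\Z).
\end{equation}
If moreover $F$ has no nullspace, then $G=FM$ for a matrix $M$ with $\|Mr\|_1=\|Br\|_1$ for all $r$. Each nonzero row of $M$ has the form $M_i=c_iB_{e(i)}$, and $\sum_{i:e(i)=e}|c_i|=1$ for each row $e$ of $B$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, the convex conjugate of $v$ is $\frac12\|w\|^2$ on $\Z$ and $+\infty$ elsewhere. The conjugate of $\tilde v$ is the closed convex function $\frac12E$, with domain $G^\top P$. Conjugation turns $v-\epsilon\le\tilde v\le v+\epsilon$ into the same inequalities for the conjugates. This proves the first part.

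The set $P$ contains the nullspace of $F^\top$ and $G^\top P$ is bounded, so $G^\top$ vanishes on that nullspace. Hence $G=FM$ with $M=F^\dagger G$. If $F$ has no nullspace, then $F^\top P=[-1,1]^N$, so $M^\top[-1,1]^N=\Z$. Taking support functions gives $\|Mr\|_1=\|Br\|_1$.

For a unit vector $h$, the gradient of $\|Mr\|_1$ jumps by $2h\sum\|M_i\|$ at a generic point of the hyperplane $h^\perp$, where the sum is over the rows parallel to $h$. The same holds for $B$, whose rows are pairwise non-parallel. Comparing the jumps gives the last statement.
\end{proof}

\subsection{Test sets}
\begin{definition}
Let $0<\delta\le1$. A set $J$ of row indices of $L$ is a \emph{$\delta$-test set} if there are $x_1,x_2\in\R^n$ and $\omega\in\R^p$ such that
\[
J=\{e:(Lx_1)_e(Lx_2)_e>0\},\qquad L^\top\omega=0,\qquad\|\omega\|_\infty\le1,\qquad
\omega_e=\delta\sign(Lx_1)_e\quad(e\in J).
\]
\end{definition}

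\begin{lemma}\label{lem:test}
For such a set there are $w_1,w_2,w_3\in\Z$ with
\[
w_1+w_2=(2-\delta)w_3,\qquad w_j^\top Ax_j=\|Lx_j\|_1\quad(j=1,2).
\]
\end{lemma}

\begin{proof}
Choose $z_1,z_2\in[-1,1]^p$ with $z_j^\top Lx_j=\|Lx_j\|_1$. On $J$ this forces $z_1=z_2=\sign(Lx_1)$. Outside $J$ the entries of $Lx_1$ and $Lx_2$ have opposite signs or one of them vanishes, so there we can choose $z_2=-z_1$. Then $z_3=(z_1+z_2-\omega)/(2-\delta)$ lies in $[-1,1]^p$. Put $w_j=B^\top z_j$ and use $B^\top\omega=0$.
\end{proof}

\begin{lemma}\label{lem:cover}
\emph{(i)} If row $e$ of $L$ is a linear combination of the other rows, then $\{e\}$ is a $\delta$-test set for some $\delta>0$. \emph{(ii)} For grid TV, the set of all rows is a union of at most six $1$-test sets.
\end{lemma}

\begin{proof}
(i) Since the rows are non-parallel, there is an $x_0$ that is orthogonal to row $e$ and to no other row. Take $x_1=h+tx_0$ and $x_2=h-tx_0$, with $(Lh)_e=1$ and $t$ large. For $\omega$, take a suitably scaled linear dependency with $\omega_e>0$.

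(ii) Index pixels by their column $t$ and row $s$. Select the pixel rows in one residue class modulo 3. On these rows let $x_1(t,s)=t$ and $x_2(t,s)=t-d-1$, and let both images vanish elsewhere. The differences of $x_1$ and $x_2$ both equal 1 on the horizontal edges of the selected rows. On every other edge they have opposite signs or vanish.

Pair a selected row $s$ with row $s+1$, or with row $d-1$ if $s=d$. These pairs are disjoint. Let $\omega$ be the flow that, for each pair, carries one unit along the selected row and back along its partner. Then $L^\top\omega=0$, so the horizontal edges of the selected rows form a $1$-test set. Three residue classes and two directions cover all edges.
\end{proof}

\subsection{The condition number of $F$}
\begin{theorem}\label{thm:lower}
Let $J$ be a union of $\chi$ $\delta$-test sets and let $\varrho_J=\max_{x\neq0}\|(Lx)_J\|_1/\|Ax\|$. Every standard form in which $F$ has no nullspace satisfies
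\[
\epsilon\,\cond(F)^2\ \ge\ \frac{\varrho_J^2}{80\chi\delta^{-2}+2}.
\]
\end{theorem}

\begin{proof}
We may assume $\epsilon<\infty$ and apply Lemma~\ref{lem:structure}. Let $N_J$ be the number of nonzero rows $M_i$ with $e(i)\in J$. We compare $N_J$ with each of the extreme singular values of $F$.

\emph{The largest singular value.} Fix one of the test sets $J'$, take $w_1,w_2,w_3$ from Lemma~\ref{lem:test}, and let $u_j$ attain $E(w_j)$. Put $w_\pm=(w_1\pm w_2)/2$. The vectors
\[
\bar u=\tfrac12(u_1+u_2),\qquad \bar u'=(1-\tfrac\delta2)u_3
\]
and their midpoint lie in $P$, and $G^\top$ maps all three to $w_+$. Likewise $(u_1-u_2)/2$ lies in $P$ and is mapped to $w_-$. The parallelogram law and \eqref{eq:E} give
\[
\|\bar u\|^2\le\tfrac12\big(E(w_1)+E(w_2)\big)-E(w_-)\le\|w_+\|^2+4\epsilon .
\]
By \eqref{eq:E} we also have $\|\bar u'\|^2\le\|w_+\|^2+2\epsilon$ and $\|(\bar u+\bar u')/2\|^2\ge\|w_+\|^2-2\epsilon$. A second application of the parallelogram law yields
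\begin{equation}\label{eq:close}
\|\bar u-\bar u'\|^2\le20\epsilon .
\end{equation}

For $j=1,2$ we have
\[
(F^\top u_j)^\top MAx_j=w_j^\top Ax_j=\|Lx_j\|_1=\|MAx_j\|_1 .
\]
Since $\|F^\top u_j\|_\infty\le1$, it follows that $(F^\top u_j)_i=\sign(c_i(Lx_j)_{e(i)})$ whenever $e(i)\in J'$. This sign is the same for $j=1$ and $j=2$. For these indices we therefore have $|(F^\top\bar u)_i|=1$, whereas $|(F^\top\bar u')_i|\le1-\delta/2$. With \eqref{eq:close} this gives $N_{J'}\delta^2/4\le20\epsilon\,\sigma_{\max}(F)^2$. Summing over the test sets,
\begin{equation}\label{eq:smax}
N_J\le80\chi\delta^{-2}\epsilon\,\sigma_{\max}(F)^2 .
\end{equation}

\emph{The smallest singular value.} By duality of norms there is a $z\in[-1,1]^p$, supported on $J$, with $\|B^\top z\|=\varrho_J$. Put $\zeta_i=\sign(c_i)z_{e(i)}$ for the nonzero rows of $M$, and $\zeta_i=0$ otherwise. Then $M^\top\zeta=B^\top z$ and $\|\zeta\|^2\le N_J$. The vector $u=(F^\dagger)^\top\zeta$ lies in $P$ and satisfies $G^\top u=B^\top z$. Hence \eqref{eq:E} gives
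\[
\varrho_J^2\le N_J/\sigma_{\min}(F)^2+2\epsilon .
\]
Inserting \eqref{eq:smax} and using $\cond(F)\ge1$ finishes the proof.
\end{proof}

\section{Attaining the bound}\label{sec:attain}
We first record the error and the spectrum of SR3 in our notation. The spectrum was obtained in \cite{LvL} from the generalized SVD, and the error bound is the familiar one for Huber smoothing.

\begin{lemma}\label{lem:sr3}
SR3 has $\epsilon=p/(2\kappa)$ and $F_\kappa^\top F_\kappa=(\kappa^{-1}I+BB^\top)^{-1}$. Hence $\|F_\kappa\|^2\le\kappa$ and $\cond(F_\kappa)^2\le1+\kappa\|B\|^2$, with equality in both if the rows of $L$ are dependent.
\end{lemma}

\begin{proof}
The function $\min_y\frac\kappa2(t-y)^2+\lambda|y|$ lies between $\lambda|t|-\lambda^2/(2\kappa)$ and $\lambda|t|$, and it equals the lower value if $|t|\ge\lambda/\kappa$. Thus $\epsilon\le p/(2\kappa)$. Equality is reached for $b=tAx$ with $t$ large and no zero entries in $Lx$, because the minimizers of both problems stay within a bounded distance of $tx$.

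Eliminating $x$ from \eqref{eq:sr3} gives $F_\kappa^\top F_\kappa=\kappa I-\kappa^2L(A^\top A+\kappa L^\top L)^{-1}L^\top$. The stated formula follows from the Woodbury identity.
\end{proof}

For dependent rows, SR3 thus has $\epsilon(\cond(F_\kappa)^2-1)=p\|B\|^2/2$, and $p\|B\|^2$ can be much larger than $\varrho^2$. To close this gap we use the Grothendieck--Pietsch factorization \cite{Tropp}. It states that for every real matrix $T$ with $p$ columns there is a probability vector $\mu$ such that
\begin{equation}\label{eq:pietsch}
\|Tz\|^2\le\frac\pi2\Big(\max_{\|z'\|_\infty\le1}\|Tz'\|^2\Big)\sum_e\mu_ez_e^2\qquad(z\in\R^p).
\end{equation}

\begin{theorem}\label{thm:main}
For every $L$ and every $\Gamma>1$ there is a standard form of size at most $2p$ with $\cond(F)\le\Gamma$ and $\epsilon\le\pi\varrho^2/(2(\Gamma^2-1))$. For grid TV we have
\[
\frac{\varrho^2}{482\,\Gamma^2}\le\epsilon_*(\Gamma)\le\frac{\pi\varrho^2}{2(\Gamma^2-1)} .
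\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:pietsch} to $T=B^\top$, for which the maximum is $\varrho^2$. All $\mu_e$ are positive because $B$ has no zero rows. Form $\hat L$ by replacing row $L_e$ with $n_e=\lceil p\mu_e\rceil$ copies of $L_e/n_e$. Then $\hat L$ has at most $2p$ rows, $\|\hat Lx\|_1=\|Lx\|_1$, and
\[
\|\hat LA^\dagger\|^2=\|B^\top\operatorname{diag}(n_e^{-1/2})\|^2\le\frac\pi2\varrho^2\max_e\frac{\mu_e}{n_e}\le\frac{\pi\varrho^2}{2p}.
\]
Apply SR3 to $(A,\hat L)$ with $\kappa=2p(\Gamma^2-1)/(\pi\varrho^2)$. The proof of Lemma~\ref{lem:sr3} allows parallel rows, so $\cond(F_\kappa)\le\Gamma$ and $\epsilon\le p/\kappa$. This is the upper bound. The lower bound is Theorem~\ref{thm:lower} with $\chi=6$ and $\delta=1$, by Lemma~\ref{lem:cover}(ii).
\end{proof}

\begin{corollary}
If the rows of $L$ are independent, then $\epsilon_*(\Gamma)=0$ for large $\Gamma$. Otherwise $\Gamma^2\epsilon_*(\Gamma)$ lies between two positive constants, depending on $(A,L)$, for all $\Gamma\ge2$.
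\end{corollary}

\begin{proof}
In the first case take Eld\'en's transformation $F=GAL^\dagger$, where $G$ is the orthogonal projection onto the complement of $A(\ker L)$. It is exact and $F$ has no nullspace. In the second case combine Lemma~\ref{lem:cover}(i) with Theorems~\ref{thm:lower} and~\ref{thm:main}.
\end{proof}

Denoising and symmetric blurs with reflexive boundary conditions are diagonalized by the two-dimensional discrete cosine transform (DCT) \cite{NCT}. For these operators no rows have to be repeated.

\begin{corollary}
For grid TV, suppose that the DCT diagonalizes $A^\top A$. Then unmodified SR3 with $\cond(F_\kappa)=\Gamma$ has $\epsilon\le4\varrho^2/(\Gamma^2-1)$. For $\Gamma\ge2$ this is within an absolute factor of $\epsilon_*(\Gamma)$.
\end{corollary}

\begin{proof}
The DCT also diagonalizes $L^\top L$, so $\|B\|=\|Lx\|/\|Ax\|$ for a DCT basis image $x$. The horizontal and the vertical part of $Lx$ are each a multiple of the tensor product of a unit sine vector and a unit cosine vector, whose entries are at most $\sqrt{2/d}$ in modulus. Hence $\|Lx\|_\infty\le(2/d)\|Lx\|$, which implies $\|Lx\|_1\ge(d/2)\|Lx\|$. It follows that $\varrho^2\ge n\|B\|^2/4\ge p\|B\|^2/8$, and Lemma~\ref{lem:sr3} applies.
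\end{proof}

\begin{remark}
For other operators, repeating rows can gain a factor of order $p$. Let $A$ be the identity, except for a diagonal entry $a$ at one interior pixel. Then $\|B\|\ge2/a$ and $\varrho\le4(1/a+\sqrt n)$, so $p\|B\|^2/\varrho^2\ge p/16$ for $a\le1/\sqrt n$.
\end{remark}

\section{Bounded data}\label{sec:bounded}
Lemma~\ref{lem:structure} uses arbitrarily large data. A standard form that only has to be accurate for $\|b\|\le3\varrho\lambda$ need not have the structure described there. We now show that for denoising this extra freedom gains at most a constant factor.

Let $y(b)$ be a minimizer for $\tilde v(b)$ and let $u(b)=Gb-Fy(b)$. This is the maximizer in \eqref{eq:dual}, and $u(b)^\top Fy(b)=\|y(b)\|_1$. By strong concavity and by adding the primal and dual values, respectively,
\begin{gather}
u^\top Gb-\tfrac12\|u\|^2\le\tilde v(b)-\tfrac12\|u-u(b)\|^2\qquad(u\in P),\label{eq:strong}\\
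\|y(b)\|_1=2\tilde v(b)-b^\top G^\top u(b).\label{eq:euler}
\end{gather}
We write $\Pi$ for the Euclidean projection onto $\Z$.

\begin{lemma}\label{lem:local}
Suppose that $\epsilon_0<\eta\le\varrho^2/25$.
\begin{enumerate}
\item[(i)] If $\|b\|\le2\varrho$, then $\|G^\top u(b)-\Pi b\|\le2\sqrt\eta$.
\item[(ii)] If $w_1,w_2,w_1+w_2\in\Z$, then $\|u(w_1)+u(w_2)-u(w_1+w_2)\|\le10\sqrt\eta$.
\item[(iii)] If $\|r\|\le\varrho$ and $u\in P$, then $u^\top Gr\le\|Br\|_1+\sqrt\eta\,(7\varrho+3\|u\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $G^\top u(b)$ is a subgradient of $\tilde v$, and $\nabla v=\Pi$ is 1-Lipschitz. For $\|h\|=2\sqrt\eta$ we thus have
\[
h^\top G^\top u(b)\le\tilde v(b+h)-\tilde v(b)\le h^\top\Pi b+\tfrac12\|h\|^2+2\eta=h^\top\Pi b+4\eta .
\]
Now maximize over the direction of $h$.

(ii) For $w,w'\in\Z$ put $w_\pm=(w\pm w')/2$ and $u_\pm=(u(w)\pm u(w'))/2$. Add \eqref{eq:strong} for $(u_+,w_+)$ and $(u_-,w_-)$. The left-hand sides sum to $\frac12(\tilde v(w)+\tilde v(w'))$. Since $v=\frac12\|\cdot\|^2$ on $\Z$,
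\[
\tfrac12\|u_+-u(w_+)\|^2\le\tilde v(w_+)+\tilde v(w_-)-\tfrac12\big(\tilde v(w)+\tilde v(w')\big)\le3\eta .
\]
Apply this to the pairs $(w_1,w_2)$ and $(w_1+w_2,0)$, which have the same midpoint, and use $u(0)=0$ and $4\sqrt6\le10$.

(iii) Choose $w\in\Z$ with $w^\top r=\|Br\|_1$. For $t\ge0$ we have $\Pi(w+tr)=w$ and $v(w+tr)=\frac12\|w\|^2+t\|Br\|_1$. By \eqref{eq:euler} and (i),
\[
\|y(w+r)\|_1+\|y(w)\|_1\le\|Br\|_1+4\eta+6\varrho\sqrt\eta\le\|Br\|_1+7\varrho\sqrt\eta .
\]
Next add \eqref{eq:strong} for $b=w$ and $b=w+2r$, both with $u=u(w+r)$. This gives
\[
\tfrac12\|u(w+r)-u(w)\|^2\le\tilde v(w)+\tilde v(w+2r)-2\tilde v(w+r)\le4\eta .
\]
The claim follows from $Gr=F\big(y(w+r)-y(w)\big)+u(w+r)-u(w)$ and $\|F^\top u\|_\infty\le1$.
\end{proof}

The next proof uses the fact that pairwise intersecting cubes with parallel sides have a common point. Nachbin \cite{Nachbin} used this property to characterize the normed spaces that have the Hahn--Banach extension property.

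\begin{theorem}\label{thm:bounded}
For grid TV, every standard form in which $F$ has no nullspace satisfies
\[
\epsilon_0\cond(F)^2\ge c\,n/\|A\|^2 .
\]
\end{theorem}

\begin{proof}
Let $\Gamma=\cond(F)$ and $\eta>\epsilon_0$. The checkerboard image shows that $\varrho\ge2\sqrt n/\|A\|$, so we may assume that $5\Gamma\sqrt\eta\le\varrho$.

\emph{The test data.} Let $U$ be the set of pixels $(t,s)$ with $t\equiv s\equiv1\pmod3$ and $t,s<d$. It has $q\ge n/16$ elements. Let $x_1$ be the indicator of the right neighbors of $U$, and let $-x_2$ be the indicator of $U$. Both images have difference 1 on the $q$ edges that join a pixel of $U$ to its right neighbor, and on every other edge at least one of them has difference 0. These $q$ edges lie on disjoint unit squares, and unit circulations around the squares show that they form a $1$-test set.

Take $w_1,w_2$ and $w_3=w_1+w_2$ from Lemma~\ref{lem:test}, and put $r_j=\varrho Ax_j/(2\|A\|\sqrt q)$. Then $\|r_j\|\le\varrho/2$, $w_j^\top r_j=\|Br_j\|_1$, and
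\begin{equation}\label{eq:gap}
\tfrac12\big(\|Br_1\|_1+\|Br_2\|_1-\|B(r_1-r_2)\|_1\big)=\frac{\varrho\sqrt q}{2\|A\|}.
\end{equation}

\emph{A decomposition in the cube.} Put $u_j=u(w_j)$ and $\zeta_j=F^\top u_j\in[-1,1]^N$. Note that $\|u_j\|^2\le2\tilde v(w_j)\le2\varrho^2$. Let $2\xi$ be the soft thresholding of $\zeta_1+\zeta_2$ at level 1, and let $\zeta_j'=\zeta_j-\xi$ for $j=1,2$. In each coordinate,
\[
|\xi|\le\tfrac12\min\{1,|\zeta_1+\zeta_2-\zeta_3|\},\qquad|\zeta_j'|\le|\zeta_j|\le1,\qquad|\zeta_1'+\zeta_2'|\le1 .
\]
The numbers $0$, $2\zeta_1'$ and $-2\zeta_2'$ are therefore at most 2 apart. Let $\gamma$ be, in each coordinate, the midpoint of the smallest interval that contains them. It is within distance 1 of all three, and $|\gamma|\le|\zeta_1|+|\zeta_2|$. Hence the vectors
\[
u_\xi=(F^\dagger)^\top\xi,\qquad u_\gamma=(F^\dagger)^\top\gamma,\qquad
\hat u_1=2(u_1-u_\xi)-u_\gamma,\qquad\hat u_2=2(u_2-u_\xi)+u_\gamma
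\]
lie in $P$. By Lemma~\ref{lem:local}(ii) we have $\|u_\xi\|\le5\Gamma\sqrt\eta$, and the other three vectors have norm at most $C\Gamma\varrho$. By construction,
\begin{equation}\label{eq:split}
u_1^\top Gr_1+u_2^\top Gr_2=\tfrac12\big(\hat u_1^\top Gr_1+\hat u_2^\top Gr_2+u_\gamma^\top G(r_1-r_2)\big)+u_\xi^\top G(r_1+r_2).
\end{equation}

\emph{The estimate.} By Lemma~\ref{lem:local}(i), the left-hand side of \eqref{eq:split} is at least $\|Br_1\|_1+\|Br_2\|_1-2\varrho\sqrt\eta$. Lemma~\ref{lem:local}(iii) bounds the three terms in parentheses. For the last term put $t=5\Gamma\sqrt\eta/\varrho\le1$. Then \eqref{eq:dual} gives
\[
t\,u_\xi^\top G(r_1+r_2)\le\tilde v\big(t(r_1+r_2)\big)+\tfrac12\|u_\xi\|^2\le t^2\varrho^2+\eta\le2t^2\varrho^2,
\]
so this term is at most $10\Gamma\varrho\sqrt\eta$. Altogether, the quantity in \eqref{eq:gap} is at most $C\Gamma\varrho\sqrt\eta$. Letting $\eta$ decrease to $\epsilon_0$ proves the theorem.
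\end{proof}

\begin{remark}
For $A=I$ we have $\varrho^2\le8p\le16n$. By Theorems~\ref{thm:main} and~\ref{thm:bounded}, the best error on bounded data for TV denoising is therefore of exact order $n/\Gamma^2$ for $\Gamma\ge2$.
\end{remark}

\section{Rank-deficient standard forms}\label{sec:rank}
If $F$ may have a nullspace, the relevant quantity is $\|F\|$, which limits the step size of soft thresholding. Some restriction on the size is now necessary, since grid TV has an exact standard form with at most $2^n$ columns \cite{OvdG}. Below size $e^{cd}$, however, large singular values cannot be avoided.

\begin{theorem}\label{thm:rank}
For grid TV, every standard form of size $N$ with $\log(4N)\le cd$ satisfies
\[
\epsilon_0\big(\|A\|^2+\|F\|^2\big)\ge\frac{c\,n}{\log^{5/2}(4N)} .
\]
\end{theorem}

For SR3 with $\kappa\ge\|A\|^2$, the left-hand side is at most $2n$ by Lemma~\ref{lem:sr3}. The proof of the theorem uses an image with a rough random boundary.

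\begin{lemma}\label{lem:edge}
Let $k\ge1$ and consider a block of $\ell\times\ell$ pixels, where $\ell=32k$. For an image $a$, let $V(a)$ be the sum of $|(La)_e|$ over the edges inside the block. There is a random pair $(x,z)$, with $x$ the indicator of a subset of the block and $z$ supported on the edges inside it, such that
\[
\|z\|_\infty\le2,\qquad z^\top Lx=4\ell,\qquad\|Lx\|_1\le\tfrac94\ell,
\]
and $\Pr\big(z^\top La>\frac54V(a)\big)\le e^{-k/38400}$ for every fixed image $a$.
\end{lemma}

\begin{proof}
Let $h=2k+1$. For $0\le s\le h$ define $\psi(s)=\min(s,h-s)/k$ and $\psi(h+s)=-\psi(s)$. Let $\theta(s)$ be $1$ for $s\in\{k,h+k+1\}$, $-1$ for $s\in\{k+1,h+k\}$, and $0$ otherwise.

Split the columns into $k$ groups of 32 consecutive columns and draw independent uniform signs $\beta_1,\dots,\beta_k$. In a column of group $i$, give $z$ the value $\psi(s)+\beta_i\theta(s)$ on the edge between rows $s$ and $s+1$, for $1\le s<2h$. All other entries of $z$ are zero. Each column then has one edge with value $2$ and one with value $-2$. Let $x$ be 1 on the $h$ pixels between them. We obtain $z^\top Lx=4\ell$ and $\|Lx\|_1\le2\ell+2h+2k\le\frac94\ell$.

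Now fix $a$. The case $V(a)=0$ is trivial, so let $V(a)=1$. Let $V_i$ be the sum of the absolute vertical differences in group $i$. We can write
\[
z^\top La=\sum_tU(t)+\sum_i\beta_iW_i,\qquad U(t)=\sum_s\psi(s)\big(a(t,s+1)-a(t,s)\big),
\]
where $|W_i|\le V_i$ and the sum of $|U(t)|$ over group $i$ is at most $V_i$. The function $\psi$ is $(1/k)$-Lipschitz and vanishes at $0$ and $2h$. Summation by parts therefore shows that $|U(t)-U(t')|\le1/k$ for all columns $t,t'$.

Call group $i$ heavy if $V_i>300/k$, and light otherwise. At most a fraction $1/300$ of the columns is in heavy groups, and in each of these $|U(t)|$ exceeds its average over the light groups by at most $1/k$. Hence
\[
\sum_t|U(t)|+\sum_{i\text{ heavy}}|W_i|\le\frac{300}{299}\sum_{i\text{ light}}V_i+\frac{32}{300}+\sum_{i\text{ heavy}}V_i\le\frac98 .
\]
The light groups satisfy $\sum W_i^2\le300/k$. By Hoeffding's inequality, their contribution $\sum\beta_iW_i$ exceeds $1/8$ with probability at most $e^{-k/38400}$.
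\end{proof}

The idea is now as follows. If $\epsilon_0\|F\|^2$ were small, we could round a good coefficient vector to a sparse one, in the manner of Maurey's empirical method \cite{Pisier} and randomized rounding \cite{RT}. But there are too few sparse vectors to follow many random boundaries at once.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $k=\lceil C\log(4N)\rceil$, with $C$ chosen in step 1. If $c$ is small enough, the image contains $K\ge n/(4\ell^2)$ disjoint blocks of side $\ell=32k$. It suffices to derive a contradiction from
\begin{equation}\label{eq:assume}
\epsilon_0\max\big\{\|A\|^2,\ \|F\|^2\sqrt{\log(4N)}\big\}\le10^{-4}K .
\end{equation}
Put $S=A^{-1}G^\top F$, $Q=F^\top F$ and $R=10^6K$. For $b=B^\top z$ we have
\begin{align}
v(b,\lambda)&=\tfrac12\|b\|^2-\max_x\big\{z^\top Lx-\tfrac12\|Ax\|^2-\lambda\|Lx\|_1\big\},\label{eq:gain}\\
\tilde v(b,\lambda)&=\tfrac12\|Gb\|^2-\max_y\big\{z^\top LSy-\tfrac12\|Fy\|^2-\lambda\|y\|_1\big\}.\label{eq:gaint}
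\end{align}
We only use $\|z\|_\infty\le2$ and $\lambda\ge1$, so these two values differ by at most $\epsilon_0\lambda^2$. The maximum in \eqref{eq:gain} is zero when $\lambda\ge\|z\|_\infty$.

\emph{Step 1: choice of the boundaries.} Draw independent pairs $(x_j,z_j)$ from Lemma~\ref{lem:edge}, one for each block. Say that $y$ \emph{hits} block $j$ if $z_j^\top LSy$ exceeds $\frac54$ times the variation of $Sy$ inside that block. A fixed $y$ hits at least $K/200$ blocks with probability at most $2^Ke^{-kK/10^7}$. The set
\[
\mathcal Y=\{y\in R^{-1}\mathbb Z^N:\|y\|_1\le1\}
\]
has at most $(2N+1)^R$ elements. For $C$ large enough we can therefore fix the pairs so that every $y\in\mathcal Y$ hits fewer than $K/200$ blocks. For $\alpha\in[0,1]^K$ we write $z_\alpha=\sum_j\alpha_jz_j$.

\emph{Step 2: data with a constant solution.} Let $\|z\|_\infty\le1$ and let $y_z$ be optimal in \eqref{eq:gaint} for $\lambda=\frac{16}{15}$. Then $\|y_z\|_1/15\le\tilde v(b,\frac{16}{15})-\tilde v(b,1)$. Since $v(b,\frac{16}{15})=v(b,1)$, we get $\|y_z\|_1\le33\epsilon_0$. The optimality condition for $y_z$ shows that $S^\top L^\top z$ lies in
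\[
\mathcal D=\big\{\zeta+Qy_0:\ \|\zeta\|_\infty\le\tfrac{16}{15},\ \|y_0\|_1\le33\epsilon_0\big\}.
\]
The support function of $\mathcal D$ is the norm $\nu(y)=\frac{16}{15}\|y\|_1+33\epsilon_0\|Qy\|_\infty$. Consequently
\begin{equation}\label{eq:nu}
\|LSy\|_1\le\nu(y)\qquad\text{for all }y .
\end{equation}

\emph{Step 3: data with a nonconstant solution.} We claim that $S^\top L^\top z_\alpha\notin\frac32\mathcal D$ whenever $\sum_j\alpha_j\ge0.95K$. Suppose instead that $S^\top L^\top z_\alpha=\zeta+Qy_0$ with $\|\zeta\|_\infty\le\frac85$ and $\|y_0\|_1\le50\epsilon_0$, and let $b=B^\top z_\alpha$. The expression that is maximized in \eqref{eq:gaint} equals
\[
\zeta^\top y-\lambda\|y\|_1+\tfrac12\|Fy_0\|^2-\tfrac12\|F(y-y_0)\|^2 .
\]
For $\lambda=\frac85$ it is at most $\frac12\|Fy_0\|^2$. For $\lambda=2$ and $y=y_0$ it is at least $\frac12\|Fy_0\|^2-180\epsilon_0$. It follows that $v(b,2)-v(b,\frac85)\le187\epsilon_0$.

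On the other hand, $x=\sum_jx_j$ satisfies $z_\alpha^\top Lx-\frac85\|Lx\|_1\ge\ell K/5$ and $\|x\|^2\le\ell^2K$. Inserting the best multiple of $x$ in \eqref{eq:gain} gives $v(b,2)-v(b,\frac85)\ge K/(50\|A\|^2)$. This contradicts \eqref{eq:assume} and proves the claim.

Now define
\[
\Psi(\alpha,y)=z_\alpha^\top LSy+\frac{30}K\sum_j(1-\alpha_j).
\]
For each $\alpha\in[0,1]^K$ there is a $y$ with $\nu(y)\le1$ and $\Psi(\alpha,y)\ge\frac32$. This follows from the claim if $\sum_j\alpha_j\ge0.95K$, and otherwise $y=0$ will do. By the minimax theorem, a single $y$ with $\nu(y)\le1$ works for all $\alpha$.

\emph{Step 4: rounding.} Round each entry of this $y$ independently to one of the two nearest multiples of $1/R$, preserving its mean. Call the result $y'$. The variance of $y_i'$ is at most $|y_i|/R$. For a fixed $\zeta$ with $\|\zeta\|_\infty\le3$, Bernstein's inequality gives
\[
\Pr\big(|\zeta^\top(y'-y)|>0.01\big)\le2e^{-5K}.
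\]
By step 2, for each $\alpha\in\{0,1\}^K$ we can write $S^\top L^\top z_\alpha=\zeta_\alpha+Qy_\alpha$ with $\|\zeta_\alpha\|_\infty\le3$ and $\|y_\alpha\|_1\le66\epsilon_0$. We apply the inequality to these $2^K$ vectors $\zeta_\alpha$ and to $\sign(y)$, noting that $\|y'\|_1=\sign(y)^\top y'$.

Each row of $Q$ has norm at most $\|F\|^2$. By Hoeffding's inequality, with probability at least $7/8$,
\[
\|Q(y'-y)\|_\infty\le\|F\|^2\sqrt{\log(4N)}/R ,
\]
and then $33\epsilon_0\|Q(y'-y)\|_\infty\le0.01$ by \eqref{eq:assume}. The failure probabilities sum to less than one, so some $y'$ satisfies all these bounds. For this vector,
\[
y'\in\mathcal Y,\qquad\nu(y')\le1.03,\qquad\Psi(\alpha,y')\ge1.47\quad\text{for all }\alpha\in\{0,1\}^K .
\]

Finally, let $\alpha_j=0$ for the blocks that $y'$ hits and $\alpha_j=1$ for the others. Step 1 and \eqref{eq:nu} give $\Psi(\alpha,y')\le\frac54\cdot1.03+\frac{30}{200}<1.47$, which is the desired contradiction.
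\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}
For an injective forward operator, the growth of the condition number found in \cite{LvL} occurs in every standard form that approximates a problem with dependent rows uniformly in the data. For grid TV we have determined the best error at condition number $\Gamma\ge2$ up to an absolute factor. It is $\varrho^2/\Gamma^2$, and SR3 reaches it once the rows of $L$ are repeated in the right proportions.

Several questions remain. Our proofs do not cover underdetermined problems, such as the tomography example of \cite{LvL}. On bounded data, Theorem~\ref{thm:bounded} has $n/\|A\|^2$ in place of $\varrho^2$, and we do not know whether this loss for ill-conditioned $A$ is real. Theorem~\ref{thm:rank} leaves a logarithmic gap, and its constants are too small to be informative at practical image sizes. Lastly, our bounds concern the optimal value and the singular values of a reformulation. They limit what can be obtained from the usual convergence estimates, but they are not lower bounds on the number of iterations of a given solver.

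\end{document}
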